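\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AUG}{\operatorname{AUG}_{P}}
\newcommand{\lex}{\operatorname{lex}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Amortizing Augmentation in Conditional Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional gradient algorithms can work with an augmentation oracle, which merely returns some better vertex, in place of linear optimization. On a 0/1 polytope of \(\ell_1\)-diameter \(k\), the lazy method of Braun, Pokutta and Zink spends \(O(k)\) augmentation calls per iteration. We show that this cost can be amortized. In dimension \(d\), a randomized conditional gradient algorithm keeps the usual \(O(1/T)\) rate with only \(\widetilde O(\sqrt{dkT})\) calls in total, besides one optimality check per iteration, however the oracle chooses its answers. Apart from the checks and logarithmic factors, this is optimal among algorithms with the standard step size and no cache. The analysis runs the algorithm backwards in time. We also prove that every point of a 0/1 polytope is a convex combination of \(O(d\log 2k)\) vertices forming a connected subgraph.
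\end{abstract}

\section{Introduction}

We consider the problem
\[
  \min_{x\in P} f(x),
\]
where \(f\) is a smooth convex function with curvature \(C\), accessed through its gradient, and \(P\subseteq\R^n\) is a polytope of dimension \(d\). The conditional gradient algorithm of \citet{FW56} reaches primal gap \(O(C/T)\) by solving \(T\) linear programs over \(P\).

\citet{BPZ} showed that weak separation can replace these linear programs. For a 0/1 polytope of \(\ell_1\)-diameter \(k\), they also implemented weak separation with \(O(k)\) calls to an \emph{augmentation oracle} \citep[Proposition~6.1]{BPZ}. Given a linear objective and a vertex, such an oracle returns an arbitrary better vertex or reports that there is none. A simplex step along an improving edge is an example. Together their two results give primal gap \(O(C/T)\) after \(O(kT)\) augmentation calls.

This count pays for every iteration separately. Caching often helps in practice, but their worst-case bound does not benefit from it. Nor is it enough to start each linear program from the previous solution. When minimizing the squared distance to the center of a cube, the standard algorithm alternates between two antipodal vertices, which are \(k\) edges apart. This leads to the following questions.
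\begin{enumerate}
\item\label{q:amortize} Can \(T\) iterations be carried out with far fewer than \(kT\) augmentation calls?
\item\label{q:optimal} How far must the current vertex travel to sustain the rate \(O(C/T)\)?
\item\label{q:cache} How much more could a cache save?
\end{enumerate}

The answer to \ref{q:amortize} is yes, as soon as \(T\) is large compared to \(d/k\). The answer to \ref{q:optimal} is \(\min\{kT,\sqrt{dkT}\}\) edges, up to a factor \(O(\sqrt{\log kT})\). For \ref{q:cache} we determine, up to logarithms, the best possible saving when the instance is known in advance.

Our algorithm maintains an \emph{integral} linear objective, so that every augmentation gains at least one unit. This objective is a running sum of scaled gradients, randomly rounded and perturbed by a random walk. A coarse scale makes reoptimization cheap, but it makes the random errors large. These errors influence all later gradients, so the usual analysis of random perturbations does not apply. We get around this by making each iteration invertible. Seen from a fixed final state, the errors form a martingale in reverse time, and there are few enough final states for a union bound.

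\subsection*{Related Work}

Linear optimization over 0/1 polytopes reduces to augmentation by bit scaling \citep{SWZ95} or geometric scaling \citep{SW02}. Later work sharpened the bounds for these methods \citep{LPPP18,DPP24,DP26} and used scaling to construct short simplex paths in lattice polytopes \citep{DM22}. All of these results concern a single linear objective.

For convex objectives one can instead reduce the number of linear programs. In the worst case \(\Omega(\min\{T,d\})\) of them are needed \citep{Jaggi13,Lan13}. Cutting plane methods depend only logarithmically on \(T\). With \(\widetilde O(n)\) linear programs one can separate a point from \(P\) \citep{LSV18}, and with \(\widetilde O(n^2)\) one can minimize a convex function that may be evaluated only on \(P\) \citep{HWP}. Even granting \(\widetilde O(d)\) linear programs at \(\widetilde O(k)\) augmentations each, the best bound we can assemble from the literature is \(\widetilde O(k\min\{T,d\})\).

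We use several existing ideas. Without rounding and noise, our iteration is the conditional gradient method with averaged gradients \citep{Lan13,Nesterov18,LSG21}. It can be analyzed with the be-the-leader inequality of \citet{KV05}. \citet{DLN13} introduced random walk perturbations to obtain few switches in online learning against an oblivious adversary. Against adaptive adversaries no such guarantee is possible \citep[Appendix~A]{AT18}, and our gradients are adaptive. Counting the final states of an invertible process is in the spirit of the entropy compression argument associated with \citet{Moser09}. Our invertibility is a discrete analogue of the volume preservation of alternating gradient dynamics \citep{BGP20}.

Our decomposition theorem combines results of \citet{Dobbins15} and \citet{Naddef89}. For rational points of matroid base polytopes, a linear bound follows from the cyclic arrangement theorem of \citet{HT12}.

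\subsection*{Contribution}

\begin{enumerate}
\item \emph{Amortized augmentation.} We reach expected primal gap \(10C/(T+1)\) with an expected number of
\[
  T+O\bigl(\min\{kT,\sqrt{dkT\log(2kT)}\}\cdot\log(2n)\bigr)
\]
augmentation calls (Theorem~\ref{thm:main}). This improves polynomially on \(k\min\{T,d\}\) in the range \(d/k\ll T\ll dk\). For \(d=k=T\) the count drops from \(d^2\) to \(\widetilde O(d^{3/2})\). The algorithm stores a constant number of vectors, needs no strong convexity, and works on all integral polytopes.

\item \emph{Matching lower bounds.} For \(2\le k\le d\), a cache-free algorithm with the standard step size needs \(\Omega(\min\{kT,\sqrt{dkT}\})\) augmentations to sustain the standard rate. With a cache, \(\Omega(\min\{kT,d\})\) are still needed, so the bound of \citet{BPZ} is optimal for \(T=O(d/k)\) (Theorem~\ref{thm:lower}).

\item \emph{Connected decompositions.} Every point of a 0/1 polytope is a convex combination of \(O(d\log 2k)\) vertices inducing a connected subgraph (Theorem~\ref{thm:connected}). Hence the lower bound with a cache is nearly tight for known instances.
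\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:acg} presents the algorithm and its analysis. We prove the lower bounds in Section~\ref{sec:lower} and the decomposition theorem in Section~\ref{sec:connected}. Section~\ref{sec:final} discusses limitations.

\section{Preliminaries}
\label{sec:prelim}

We write \(cx\) for the scalar product, \(x(j)\) for the \(j\)th coordinate of \(x\), and \(e_j\) for the \(j\)th unit vector. The notation \(\widetilde O\) hides logarithmic factors.

Throughout, \(P\subseteq\R^n\) is a polytope of dimension \(d\ge1\) with integral vertices, and \(k\) is an integer such that \(\norm{y-z}_2^2\le k\) for all \(y,z\in P\). Then also \(\norm{y-z}_1\le k\), by integrality for vertices and by convexity in general. For a 0/1 polytope the smallest such \(k\) is the \(\ell_1\)-diameter.

For a vertex \(v\), the oracle \(\AUG(c,v)\) returns a vertex \(w\) with \(cw<cv\) if one exists, and \(v\) otherwise. The choice of \(w\) is arbitrary. A \emph{move} replaces the algorithm's current vertex \(v\) by an answer \(\AUG(c,v)\neq v\). We count oracle calls and moves, and assume exact arithmetic.

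The function \(f\) is convex and differentiable, with a fixed minimizer \(x^*\) over \(P\). It has \emph{curvature} at most \(C>0\), meaning that
\[
  f(x+\gamma(y-x))\le f(x)+\gamma\nabla f(x)(y-x)+C\gamma^2/2
\]
for all \(x,y\in P\) and \(0\le\gamma\le1\). In particular,
\begin{equation}
  \label{eq:sandwich}
  f(y)-f(x)-C/2\le\nabla f(x)(y-x)\le f(y)-f(x).
\end{equation}
We also need to know how much the slope towards a point can grow during a step.

\begin{lemma}
\label{lem:slope}
Let \(x,v\in P\), \(0<\gamma\le1\) and \(x^+=x+\gamma(v-x)\). Then
\[
  \nabla f(x^+)(v-x^+)\le(1-\gamma)\nabla f(x)(v-x)+2C\gamma .
\]
\end{lemma}
\begin{proof}
Let \(\varphi(\lambda)=f(x+\lambda(v-x))\) and \(\bar\gamma=\gamma(2-\gamma)\le\min\{1,2\gamma\}\), so that \(\bar\gamma-\gamma=\gamma(1-\gamma)\). Then
\[
  \gamma(1-\gamma)\varphi'(\gamma)\le\varphi(\bar\gamma)-\varphi(\gamma)
  \le\gamma(1-\gamma)\varphi'(0)+2C\gamma^2 .
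\]
The first inequality is convexity. The second uses the curvature bound for \(\varphi(\bar\gamma)\) and \(\varphi(\gamma)\ge\varphi(0)+\gamma\varphi'(0)\). Now divide by \(\gamma\).
\end{proof}

\section{Amortized Conditional Gradient}
\label{sec:acg}

\subsection{Lexicographic augmentation}

An integral objective may have many optimal vertices. To make iterations invertible, we select one by a rule that does not depend on the oracle's choices.

Given \(c\in\Z^n\) and \(\sigma\in\{\pm1\}^n\), define faces
\[
  F_0=\argmin_{z\in P}cz,\qquad
  F_j=\argmin_{z\in F_{j-1}}\sigma(j)z(j)\quad(j=1,\dots,n).
\]
The face \(F_n\) is a single vertex, which we denote by \(\lex(c,\sigma)\). The cost of breaking ties will be bounded by
\[
  R(c,\sigma)=\sum_{j=1}^n r_j,\qquad
  r_j=\max_{z\in F_{j-1}}z(j)-\min_{z\in F_{j-1}}z(j).
\]
Let \(L=\lceil\log_2(n+1)\rceil+1\).

\begin{algorithm}
\caption{Lexicographic Augmentation}
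\label{alg:lex}
\begin{algorithmic}[1]
\REQUIRE objective \(c\in\Z^n\), signs \(\sigma\in\{\pm1\}^n\), vertex \(v\)
\ENSURE \(\lex(c,\sigma)\)
\STATE write \(p_j=(k+1)^jc+\sum_{i=1}^j(k+1)^{j-i}\sigma(i)e_i\) for \(0\le j\le n\)
\WHILE{\(\AUG(p_n,v)\neq v\)}
  \STATE find by bisection the least \(j\) with \(\AUG(p_j,v)\neq v\)
  \STATE \(v\leftarrow\) the vertex that was returned for this \(j\) \COMMENT{a move of index \(j\)}
\ENDWHILE
\RETURN \(v\)
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:lex}
Started at \(v\), Algorithm~\ref{alg:lex} returns \(\lex(c,\sigma)\) after at most \(c(v-\lex(c,\sigma))+R(c,\sigma)\) moves. It makes at most \(L\) calls per move and one final call. For fixed \(c\) and uniformly random \(\sigma\),
\begin{equation}
  \label{eq:ties}
  \E[R(c,\sigma)]=2\,\E[\sigma(x^*-\lex(c,\sigma))].
\end{equation}
\end{lemma}
\begin{proof}
Differences of vertices are integral and have \(\ell_1\)-norm at most \(k\). Hence \(p_j\) orders the vertices lexicographically by \((cz,\sigma(1)z(1),\dots,\sigma(j)z(j))\). In particular, \(\AUG(p_j,v)=v\) if and only if \(v\in F_j\). As the faces are nested, bisection works and the call count follows.

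A move of index \(0\) lowers \(cv\) by at least \(1\). A move of index \(j\ge1\) starts and ends in \(F_{j-1}\), and lowers \(\sigma(j)v(j)\) by at least \(1\). So the indices never decrease, and there are at most \(r_j\) moves of index \(j\ge1\). This gives the bound on the moves.

The face \(F_{j-1}\) does not depend on \(\sigma(j)\). The \(j\)th coordinate of \(w=\lex(c,\sigma)\) is the minimum of \(z(j)\) over \(F_{j-1}\) if \(\sigma(j)=1\), and the maximum otherwise. Thus \(\E[\sigma(j)w(j)]=-\E[r_j]/2\). Summing over \(j\) and using \(\E[\sigma x^*]=0\) proves \eqref{eq:ties}.
\end{proof}

\subsection{The algorithm}

Fix a number of iterations \(T\ge2\) and set
\[
  S=\min\bigl\{kT,\ \sqrt{dkT\ln(2kT)}\bigr\},\qquad
  \alpha=\frac{S}{CT},\qquad
  \gamma_t=\frac{2}{t+1}.
\]
Algorithm~\ref{alg:acg} uses each sign vector twice: first to break ties, and in the next iteration as a step of the random walk. The floor is taken coordinatewise, and all random choices are independent.

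\begin{algorithm}
\caption{Amortized Conditional Gradient}
\label{alg:acg}
\begin{algorithmic}[1]
\REQUIRE convex \(f\) with curvature \(C\), start vertex \(v_0\), oracle \(\AUG\), parameters \(T,d,k\)
\ENSURE points \(x_t\in P\)
\STATE \(x_0\leftarrow v_0\), \(c_0\leftarrow0\), \(\sigma_0\leftarrow0\)
\FOR{\(t=1\) \TO \(T\)}
  \STATE draw \(u_t\in[0,1)^n\) and \(\sigma_t\in\{\pm1\}^n\) uniformly
  \STATE \(c_t\leftarrow c_{t-1}+\sigma_{t-1}+\lfloor\alpha t\nabla f(x_{t-1})+u_t\rfloor\)
  \STATE \(v_t\leftarrow\lex(c_t,\sigma_t)\) \COMMENT{Algorithm~\ref{alg:lex}, started at \(v_{t-1}\)}
  \STATE \(x_t\leftarrow(1-\gamma_t)x_{t-1}+\gamma_tv_t\)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every augmentation oracle, the iterates of Algorithm~\ref{alg:acg} satisfy
\begin{equation}
  \label{eq:rate}
  \E[f(x_t)-f(x^*)]\le\frac{10CT}{t(t+1)}\qquad(1\le t\le T).
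\end{equation}
If \(f(v_0)-f(x^*)\le CT\), then in expectation the algorithm makes at most \(42S\) moves and at most \(T+42LS\) oracle calls.
\end{theorem}

For the proof we use the notation
\[
  g_t=\nabla f(x_t),\quad h_t=f(x_t)-f(x^*),\quad A_t=\frac{t(t+1)}2,\quad
  \xi_t=c_t-c_{t-1}-\alpha tg_{t-1}.
\]
Thus \(A_tx_t=A_{t-1}x_{t-1}+tv_t\). The error \(\xi_t\) is \(\sigma_{t-1}\) plus an unbiased rounding error, and \(\norm{\xi_t}_\infty\le2\). None of these quantities depends on the oracle's choices.

The errors affect both the primal gap and the number of moves through the sums
\[
  Z_\tau=\sum_{t=1}^\tau\xi_t(x^*-v_t).
\]
Since \(v_t\) is chosen in response to \(\xi_t\), the summands are biased, and a single one can have mean of order \(k\). The next lemma bounds the total bias.

\begin{lemma}
\label{lem:reverse}
For \(1\le\tau\le T\) we have \(\E[Z_\tau]\le4S\).
\end{lemma}
\begin{proof}
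Always \(Z_\tau\le2kT\), so it suffices to prove \(\E[Z_\tau]\le\sqrt{10\,dkT\ln(2kT)}\).

\emph{Counting final states.} Call \(c,c'\in\Z^n\) equivalent if \(z\mapsto(c-c')z\) is constant on \(P\). Then \(\lex(c,\sigma)\) depends only on \(\sigma\) and the class \([c]\). Let \(\mathcal X\) be the set of pairs \(([c_\tau],x_\tau)\) that occur for some outcome of the random choices. This is a deterministic set.

The vector \(A_\tau x_\tau=\sum_{t\le\tau}tv_t\) is an integral point of \(A_\tau P\). Some fixed set of \(d\) coordinates determines the points of this polytope, and each of them takes at most \(kA_\tau+1\le2kT^2\) integral values.

Next fix affinely independent vertices \(w_0,\dots,w_d\). The class \([c_\tau]\) is determined by the integers
\[
  c_\tau(w_i-w_0)=\sum_{t=1}^\tau(\alpha tg_{t-1}+\xi_t)(w_i-w_0),\qquad i=1,\dots,d.
\]
By \eqref{eq:sandwich}, each \(g_{t-1}(w_i-w_0)\) is within \(C/2\) of \(f(w_i)-f(w_0)\). Also \(|\xi_t(w_i-w_0)|\le2k\). So each of the \(d\) integers lies in a fixed interval of length \(\alpha CA_\tau+4k\tau\). As \(\alpha C\le k\), it takes at most \(6kT^2\) values. Altogether,
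\begin{equation}
  \label{eq:states}
  |\mathcal X|\le(12k^2T^4)^d\le(2kT)^{4d}.
\end{equation}

\emph{Running backwards.} For each \(\omega=([c],x)\in\mathcal X\) fix a representative \(c\). We define a process that uses the same random vectors as the algorithm. Start with \(\hat c_\tau=c\) and \(\hat x_\tau=x\), and for \(t=\tau,\dots,1\) set
\begin{align*}
  \hat v_t&=\lex(\hat c_t,\sigma_t),\\
  \hat x_{t-1}&=
  \begin{cases}
    (A_t\hat x_t-t\hat v_t)/A_{t-1}&\text{if \(t\ge2\) and this point lies in \(P\)},\\
    v_0&\text{otherwise},
  \end{cases}\\
  \hat\xi_t&=\sigma_{t-1}+\lfloor\alpha t\nabla f(\hat x_{t-1})+u_t\rfloor-\alpha t\nabla f(\hat x_{t-1}),\\
  \hat c_{t-1}&=\hat c_t-\alpha t\nabla f(\hat x_{t-1})-\hat\xi_t .
\end{align*}
Let \(\hat Z^\omega=\sum_{t\le\tau}\hat\xi_t(x^*-\hat v_t)\). If \(\omega\) happens to be the actual final state, downward induction gives \([\hat c_t]=[c_t]\), \(\hat x_t=x_t\), \(\hat v_t=v_t\) and \(\hat\xi_t=\xi_t\) for all \(t\). Therefore, for every outcome,
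\begin{equation}
  \label{eq:max}
  Z_\tau\le\max_{\omega\in\mathcal X}\hat Z^\omega .
\end{equation}

\emph{Concentration.} Fix \(\omega\), without conditioning on it being the final state. Reveal the independent random choices in the order
\[
  \sigma_\tau,\quad(\sigma_{\tau-1},u_\tau),\quad\dots,\quad(\sigma_0,u_1).
\]
Both \(\hat v_t\) and \(\hat x_{t-1}\) are determined before \((\sigma_{t-1},u_t)\) is revealed. Given the earlier choices in this order, the coordinates of \(\sigma_{t-1}\) and the \(n\) rounding errors are independent and centered. They range over intervals of length at most \(2\) and \(1\), respectively. By Hoeffding's lemma, for \(\lambda>0\) the conditional expectation of \(\exp(\lambda\hat\xi_t(x^*-\hat v_t))\) is at most
\[
  \exp\bigl((\tfrac12+\tfrac18)\lambda^2\norm{x^*-\hat v_t}_2^2\bigr)\le\exp(5\lambda^2k/8).
\]
Hence \(\E[\exp(\lambda\hat Z^\omega)]\le\exp(5\lambda^2kT/8)\). Jensen's inequality, \eqref{eq:max} and \eqref{eq:states} now give
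\[
  \E[Z_\tau]\le\frac1\lambda\ln\sum_{\omega\in\mathcal X}\E[\exp(\lambda\hat Z^\omega)]
  \le\frac{4d\ln(2kT)}{\lambda}+\frac{5\lambda kT}{8}.
\]
The minimum over \(\lambda\) is \(\sqrt{10\,dkT\ln(2kT)}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Convergence.} The curvature bound and \(g_{t-1}(x^*-x_{t-1})\le-h_{t-1}\) give
\[
  h_t\le(1-\gamma_t)h_{t-1}+\gamma_tg_{t-1}(v_t-x^*)+C\gamma_t^2/2 .
\]
Multiplying by \(A_t\) we obtain
\begin{equation}
  \label{eq:step}
  A_th_t\le A_{t-1}h_{t-1}+tg_{t-1}(v_t-x^*)+C .
\end{equation}
Since \(c_0=0\) and \(v_t\) minimizes \(c_t\), we have the be-the-leader inequality
\[
  \sum_{t=1}^\tau(c_t-c_{t-1})(v_t-x^*)
  =c_\tau(v_\tau-x^*)+\sum_{t=1}^{\tau-1}c_t(v_t-v_{t+1})\le0 .
\]
Equivalently, \(\alpha\sum_{t\le\tau}tg_{t-1}(v_t-x^*)\le Z_\tau\). Summing \eqref{eq:step} and applying Lemma~\ref{lem:reverse} yields
\[
  A_\tau\E[h_\tau]\le C\tau+4S/\alpha\le5CT,
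\]
which is \eqref{eq:rate}.

\emph{Number of moves.} Let \(\Gamma_t=c_t(v_{t-1}-v_t)\ge0\), \(R_t=R(c_t,\sigma_t)\) and \(R_0=0\). By Lemma~\ref{lem:lex}, iteration \(t\) makes at most \(\Gamma_t+R_t\) moves. As \(v_{t-1}\) minimizes \(c_{t-1}\),
\begin{equation}
  \label{eq:gap}
  \Gamma_t\le(c_t-c_{t-1})(v_{t-1}-v_t)
  =\alpha tg_{t-1}(v_{t-1}-v_t)+\xi_t(x^*-v_t)-\xi_t(x^*-v_{t-1}).
\end{equation}
The last term pays for breaking ties. Indeed, the rounding error in \(\xi_t\) has mean zero given the first \(t-1\) iterations, and \(\sigma_{t-1}\) is independent of \(c_{t-1}\). So \eqref{eq:ties} gives
\[
  \E[\xi_t(x^*-v_{t-1})]=\E[\sigma_{t-1}(x^*-v_{t-1})]=\E[R_{t-1}]/2 ,
\]
which also holds for \(t=1\). For the last iteration, let \(\Pi\) be the orthogonal projection onto the \(d\)-dimensional linear space parallel to \(P\). Then \(\E\norm{\Pi\sigma_T}_2^2=d\), and hence
\[
  \E[R_T]/2=\E[\sigma_T(x^*-v_T)]\le\min\{k,\sqrt{dk}\}\le S .
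\]
Summing \eqref{eq:gap} and applying Lemma~\ref{lem:reverse} again, we get
\begin{equation}
  \label{eq:total}
  \sum_{t=1}^T\E[\Gamma_t+R_t/2]\le\alpha\E[G]+5S,
  \qquad G=\sum_{t=1}^Ttg_{t-1}(v_{t-1}-v_t).
\end{equation}

It remains to bound \(G\). Let \(\delta_t=g_{t-1}(x_{t-1}-v_t)\). The first summand of \(G\) is \(\delta_1\). For \(t\ge2\), Lemma~\ref{lem:slope} with \(x=x_{t-2}\), \(v=v_{t-1}\) and \(\gamma=2/t\) shows
\[
  tg_{t-1}(v_{t-1}-v_t)=t\delta_t+tg_{t-1}(v_{t-1}-x_{t-1})
  \le t\delta_t-(t-2)\delta_{t-1}+4C .
\]
Moreover \(\delta_t\le h_{t-1}+C/2\) by \eqref{eq:sandwich}. Therefore
\[
  G\le\sum_{t=1}^{T-1}\delta_t+T\delta_T+4CT
  \le h_0+\sum_{t=1}^{T-2}h_t+Th_{T-1}+5CT .
\]
By \eqref{eq:rate} and \(h_0\le CT\),
\[
  \E[G]\le CT+10CT\Bigl(1-\frac1{T-1}\Bigr)+\frac{10CT}{T-1}+5CT=16CT .
\]
The right-hand side of \eqref{eq:total} is thus at most \(21S\), and the expected number of moves is at most \(42S\). Lemma~\ref{lem:lex} gives the number of calls.
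\end{proof}

\begin{remark}[Start vertex]
\label{rem:start}
The condition on \(v_0\) can be arranged by ordinary scaling. Suppose that a vertex \(v\) with \(f(v)-f(x^*)\le\Phi_0\) is given, and let \(g=\nabla f(v)\). By \eqref{eq:sandwich}, \(v\) is within \(\Phi=\Phi_0+C/2\) of optimal for \(g\). Augment to optimality for the objective \(\lfloor4kg/\Phi\rfloor\). This takes at most \(5k\) moves, and the result is within \(\Phi/4\) of optimal for \(g\). Repeat with \(\Phi/4\) in place of \(\Phi\) until \(\Phi\le C/2\). By \eqref{eq:sandwich}, the final vertex \(v_0\) has \(f(v_0)-f(x^*)\le g(v_0-x^*)+C/2\le C\).
\end{remark}

Taking \(T=\lceil10C/\varepsilon\rceil\) we obtain the following.

\begin{corollary}
Let \(0<\varepsilon\le C\). After \(O(k\log(2+\Phi_0/C))\) initial calls as in Remark~\ref{rem:start}, Algorithm~\ref{alg:acg} reaches expected primal gap \(\varepsilon\) with an expected number of \(\widetilde O(\sqrt{dkC/\varepsilon})\) moves and \(O(C/\varepsilon)+\widetilde O(\sqrt{dkC/\varepsilon})\) calls.
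\end{corollary}

If the oracle follows an improving edge, chosen by any pivot rule, then the moves of the entire run form a single walk of this length in the graph of \(P\).

\section{Lower Bounds}
\label{sec:lower}

We consider two classes of possibly randomized algorithms. Both may query arbitrary objectives, and both may know \(P\) and \(f\).

An \emph{algorithm with a cache} calls the oracle at its start vertex or at any vertex returned earlier, and outputs a convex combination of these vertices. A \emph{cache-free conditional gradient algorithm} has one current vertex, which changes only by moves. Its iterates are \(x_t=(1-\gamma_t)x_{t-1}+\gamma_tv_t\), where \(\gamma_t=2/(t+1)\) and \(v_t\) is the current vertex after the moves of iteration \(t\).

For integers \(q\ge1\) and \(m\ge2\), let \(P\subseteq\R^{qm}\) be the product of \(q\) probability simplices with \(m\) vertices each. Let \(f(x)=\norm{x-x^*}_2^2/2\), where all coordinates of \(x^*\) equal \(1/m\). Here \(d=q(m-1)\) and \(C=k=2q\). The oracle improves a vertex in one factor only, so each answer uses at most one coordinate outside the support of the queried vertex.

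\begin{theorem}
\label{thm:lower}
On this instance the following hold for every \(B\ge1\).
\begin{enumerate}
\item\label{it:cache} Let \(T\ge16B\). An algorithm with a cache whose output has expected primal gap at most \(BC/T\) receives at least \(\frac18\min\{d,kT/(8B)\}\) improving answers in expectation.
\item\label{it:free} Let \(T\ge400Bm\). A cache-free conditional gradient algorithm with \(\E[f(x_t)]\le BC/T\) for all \(T/2\le t\le T\) makes at least \(\frac1{204}\sqrt{dkT/B}\) moves in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim~\ref{it:cache} is the sparsity argument of \citet{Jaggi13} and \citet{Lan13}, applied to a product. After \(N\) improving answers, the output \(x\) has at most \(q+N\) nonzero coordinates, and they sum to \(q\). Hence
\[
  f(x)=\frac{\norm{x}_2^2}2-\frac q{2m}\ge\frac{q^2}{2(q+N)}-\frac q{2m}.
\]
Jensen's inequality gives \(q+\E[N]\ge q/\eta\), where \(\eta=1/m+4B/T\le3/4\). So \(\E[N]\ge q/(4\eta)\ge\frac q8\min\{m,T/(4B)\}\), which implies the claim.

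For Claim~\ref{it:free}, let \(\ell=\lceil8\sqrt{BmT}\rceil\le9\sqrt{BmT}\le T/2\). Consider a window of iterations \(s+1,\dots,s+\ell\) with \(T/2\le s\le T-\ell\). Let \(U\) be the number of coordinates that vanish in all of \(v_{s+1},\dots,v_{s+\ell}\). Such a coordinate \(i\) satisfies \(x_{s+\ell}(i)=\theta x_s(i)\), where \(\theta=A_s/A_{s+\ell}\le1-\ell/T\). Thus
\[
  \theta\Bigl(x_s(i)-\frac1m\Bigr)-\Bigl(x_{s+\ell}(i)-\frac1m\Bigr)
  =\frac{1-\theta}m\ge\frac\ell{mT}.
\]
The squares of the two expressions in parentheses therefore sum to at least \(\ell^2/(2m^2T^2)\), and so
\[
  f(x_s)+f(x_{s+\ell})\ge\frac{U\ell^2}{4m^2T^2}.
\]
The left-hand side has expectation at most \(4Bq/T\). It follows that \(\E[U]\le16Bqm^2T/\ell^2\le qm/4\).

The vertices of the window use \(qm-U\) coordinates. The first vertex uses \(q\) of them, and each move adds at most one. Hence the window contains at least \(3qm/4-q\ge qm/4\) moves in expectation. There are \(\lfloor T/(2\ell)\rfloor\ge T/(4\ell)\) disjoint windows, which gives a total of at least
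\[
  \frac{qmT}{16\ell}\ge\frac q{144}\sqrt{\frac{mT}B}\ge\frac1{204}\sqrt{\frac{dkT}B}.
  \qedhere
\]
\end{proof}

For fixed \(B\) and \(16B\le T<400Bm\), Claim~\ref{it:cache} gives \(\Omega(kT)\), and for a cache-free algorithm its proof applies with \(N\) the number of moves. So sustaining the standard rate takes \(\Omega(\min\{kT,\sqrt{dkT}\})\) moves for all \(T\ge16B\). Algorithm~\ref{alg:acg} is cache-free, and by \eqref{eq:rate} it meets the accuracy requirement with \(B=40\). Its number of moves is therefore optimal in this class up to a factor \(O(\sqrt{\log(2kT)})\).

\section{Connected Decompositions}
\label{sec:connected}

If the oracle returns only neighbors, then the cached vertices induce a connected subgraph of the graph of \(P\). Joining the \(d+1\) vertices of a Carath\'eodory decomposition of \(x^*\) by shortest paths gives such a subgraph with \(O(dk)\) vertices. A much smaller one always exists.

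\begin{theorem}
\label{thm:connected}
Let \(P\) be a 0/1 polytope of dimension \(d\) and \(\ell_1\)-diameter at most \(k\). Every point of \(P\) lies in the convex hull of at most \(2d(\log_2k+4)\) vertices that induce a connected subgraph of the graph of \(P\).
\end{theorem}

We recall two results for the proof.

\begin{lemma}[{\citealp[Theorem~1]{Dobbins15}}]
\label{lem:dobbins}
Every point of a polytope of dimension \(2r\) is the midpoint of two points that lie in faces of dimension at most \(r\).
\end{lemma}

The same holds for polytopes of dimension less than \(2r\): take the product with a cube and project back.

\begin{lemma}[\citealp{Naddef89}]
\label{lem:naddef}
The graph of a 0/1 polytope of dimension \(r\) has diameter at most \(r\).
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
Let \(y,z\) be vertices of a face \(F\) of \(P\). Fixing the coordinates in which they agree defines a face of \(F\) of dimension at most \(k\). By Lemma~\ref{lem:naddef}, they are joined in \(F\) by a path with at most \(\min\{\dim F,k\}\) edges.

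Let \(N_j\) be the least number such that every point of every face of dimension at most \(2^j\) lies in the convex hull of a connected set of at most \(N_j\) vertices of that face. Then \(N_0\le2\). For \(j\ge1\), split the point by Lemma~\ref{lem:dobbins}, take a connected set for each of the two parts, and join the sets by a path. This shows
\[
  N_j\le2N_{j-1}+\min\{2^j,k\}.
\]
Consequently \(2^{-j}N_j\le2+\sum_{i\ge1}\min\{1,k2^{-i}\}\le\log_2k+4\). Now take \(j=\lceil\log_2d\rceil\).
\end{proof}

An algorithm that knows \(P\) can force the oracle from a vertex \(y\) to any neighbor \(z\). It takes an objective minimized exactly on the edge \([y,z]\) and tilts it slightly, so that \(z\) is the only vertex better than \(y\). If it also knows \(x^*\), then \(O(d\log2k)\) calls fill a cache whose convex hull contains \(x^*\). Together with the \(O(kT)\) bound of \citet{BPZ}, this shows that Theorem~\ref{thm:lower}\ref{it:cache} is tight up to logarithms for known instances. Any stronger lower bound for algorithms with a cache must hide \(P\) or \(f\) from the algorithm.

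\section{Final Remarks}
\label{sec:final}

Algorithm~\ref{alg:acg} is randomized, and it needs \(T\) and upper bounds on \(C\), \(d\) and \(k\) in advance. The tie-breaking objectives have up to \(O(n\log2k)\) more bits per entry than \(c_t\). Our results concern oracle calls, and we make no claim about wall-clock time.

For \(T\gg dk\), the single optimality check in each iteration dominates the cost. Each iteration then takes \(O(1)\) calls on average, but for sufficiently high accuracy cutting plane methods use fewer calls in total.

We have proved optimality of the term \(\sqrt{dkT}\) only for cache-free algorithms with the standard step size. For algorithms with a cache on an unknown polytope and \(d/k\le T\le dk\), the optimal number of calls lies between \(\Omega(d)\) and \(\widetilde O(\sqrt{dkT})\). We do not know whether the decompositions of Theorem~\ref{thm:connected} can be found, even approximately, with a nearly linear number of augmentation calls.

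\begin{thebibliography}{99}

\bibitem[Altschuler and Talwar(2018)]{AT18}
J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. In \emph{COLT}, 2018. arXiv:1803.01548.

\bibitem[Bailey et~al.(2020)]{BGP20}
J.~P. Bailey, G.~Gidel, and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In \emph{COLT}, 2020.

\bibitem[Braun et~al.(2016)]{BPZ}
G.~Braun, S.~Pokutta, and D.~Zink. Lazifying conditional gradient algorithms. arXiv:1610.05120, 2016.

\bibitem[Del~Pia and Michini(2022)]{DM22}
A.~Del~Pia and C.~Michini. Short simplex paths in lattice polytopes. \emph{Discrete \& Computational Geometry}, 67:503--524, 2022.

\bibitem[Devroye et~al.(2013)]{DLN13}
L.~Devroye, G.~Lugosi, and G.~Neu. Prediction by random-walk perturbation. In \emph{COLT}, 2013. arXiv:1302.5797.

\bibitem[Deza and Pokutta(2026)]{DP26}
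A.~Deza and S.~Pokutta. Tighter bounds for maximum-ratio augmentation. arXiv:2612.18537, 2026.

\bibitem[Deza et~al.(2024)]{DPP24}
A.~Deza, S.~Pokutta, and L.~Pournin. The complexity of geometric scaling. \emph{Operations Research Letters}, 52:107057, 2024.

\bibitem[Dobbins(2015)]{Dobbins15}
M.~G. Dobbins. A point in a \(nd\)-polytope is the barycenter of \(n\) points in its \(d\)-faces. \emph{Inventiones Mathematicae}, 199, 2015. arXiv:1312.4411.

\bibitem[Frank and Wolfe(1956)]{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[Halbey et~al.(2027)]{HWP}
J.~Halbey, K.~Welzel, and S.~Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315, 2027.

\bibitem[van~den Heuvel and Thomass\'e(2012)]{HT12}
J.~van~den Heuvel and S.~Thomass\'e. Cyclic orderings and cyclic arboricity of matroids. \emph{Journal of Combinatorial Theory, Series B}, 102, 2012.

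\bibitem[Jaggi(2013)]{Jaggi13}
M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.

\bibitem[Lan(2013)]{Lan13}
G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem[Le~Bodic et~al.(2018)]{LPPP18}
P.~Le~Bodic, J.~W. Pavelka, M.~E. Pfetsch, and S.~Pokutta. Solving MIPs via scaling-based augmentation. \emph{Discrete Optimization}, 27:1--25, 2018.

\bibitem[Lee et~al.(2018)]{LSV18}
Y.~T. Lee, A.~Sidford, and S.~S. Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.

\bibitem[Li et~al.(2021)]{LSG21}
B.~Li, A.~Sadeghi, and G.~B. Giannakis. Heavy ball momentum for conditional gradient. In \emph{NeurIPS}, 2021.

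\bibitem[Moser(2009)]{Moser09}
R.~A. Moser. A constructive proof of the Lov\'asz local lemma. In \emph{STOC}, 2009.

\bibitem[Naddef(1989)]{Naddef89}
D.~Naddef. The Hirsch conjecture is true for \((0,1)\)-polytopes. \emph{Mathematical Programming}, 45:109--110, 1989.

\bibitem[Nesterov(2018)]{Nesterov18}
Y.~Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Mathematical Programming}, 171:311--330, 2018.

\bibitem[Schulz and Weismantel(2002)]{SW02}
A.~S. Schulz and R.~Weismantel. The complexity of generic primal algorithms for solving general integer programs. \emph{Mathematics of Operations Research}, 27:681--692, 2002.

\bibitem[Schulz et~al.(1995)]{SWZ95}
A.~S. Schulz, R.~Weismantel, and G.~M. Ziegler. 0/1-integer programming: optimization and augmentation are equivalent. In \emph{ESA}, pages 473--483, 1995.

\end{thebibliography}
\end{document}
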